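\documentclass[12pt]{article}

\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bf]{caption}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}[1]{\mathbf{P}\left(#1\right)}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Reg}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\let\epsilon\varepsilon

\title{The Value of Higher Moments in Scale Free Stochastic Bandits}
\author{Claude}
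\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{Lat17} showed that a bound on the kurtosis suffices for logarithmic regret in bandits of unknown location and scale.
We determine how far this guarantee improves when more standardised moments of the noise are known.
In the worst case it does not improve. There is a noise distribution for which a learner who knows \emph{all} of these moments still suffers the
kurtosis bound, up to a constant, while a learner who knows the distribution has bounded regret.
In general the optimal regret is governed by the orthogonal polynomials of the noise. For noise without atoms it converges to the parametric
lower bound, as moments are added, if and only if the Hamburger moment problem is determinate.
We find the rate for Gaussian, Laplace and uniform noise, uniformly in the gap. For Laplace noise, $2m$ moments save only a factor of order $\log\log m$.
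\end{abstract}

\section{Introduction}

This note asks how much of the distance between the bounded-kurtosis bandit of \cite{Lat17} and a parametric model can be covered by
telling the learner more moments of the noise.

There are $k \geq 2$ arms with unknown reward distributions $\nu_1,\ldots,\nu_k$, means $\mu_i$ and variances $\sigma_i^2 > 0$.
In round $t$ the learner picks an arm $A_t$ and sees a fresh sample from $\nu_{A_t}$. Write $\mu^* = \max_i \mu_i$ and $\Delta_i = \mu^* - \mu_i$, and let
$T_i(n)$ count the plays of arm $i$ in $n$ rounds. The regret is $\Reg_n = \sum_i \Delta_i \E[T_i(n)]$.
A strategy is \emph{scale free} if its actions are unchanged when one increasing affine map is applied to all rewards. It is \emph{consistent} over a class $\cH$ if
$\Reg_n = o(n^\epsilon)$ for every $\epsilon > 0$ and every bandit in $\cH^k$.
When every arm has kurtosis at most a known $\kappa$, \cite{Lat17} gives a scale free strategy with\footnote{The bound is stated there with
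$\kappa - 1$ in place of $\kappa$. The two forms are equivalent for $\kappa \geq 2$, and Remark~\ref{rem:kappa} shows that the change is needed near $\kappa = 1$.}
\begin{align}\label{eq:lat}
\limsup_{n\to\infty} \frac{\Reg_n}{\log n} \leq C \sum_{i:\Delta_i>0} \Delta_i\left(\kappa + \frac{\sigma_i^2}{\Delta_i^2}\right).
\end{align}
The parametric results that motivated this bound are stronger (rows 2 and 3 of Table~\ref{tab:rates}). With Gaussian noise, $\E[T_i(n)]/\log n$
has a limit that vanishes as $\Delta_i/\sigma_i \to \infty$. With uniform noise the same is true, and the term $\sigma_i^2/\Delta_i$ is absent as well.

\begin{table}[t]
\renewcommand{\arraystretch}{1.5}
\centering\small
\begin{tabular}{|cllll|}
\hline
& \textbf{Noise} & \textbf{Known} & $K(d)$ & \textbf{Source} \\ \hline
1 & Any & kurtosis $\leq \kappa$ & $\Omega(\min\{d^2, 1/\kappa\})$ & \scriptsize\cite{Lat17} \\
2 & Gaussian & shape & $\frac12 \log(1+d^2)$ & \scriptsize\cite{CHK18} \\
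3 & Uniform & shape & $\log(1 + d/\sqrt3)$ & \scriptsize\cite{CK15} \\ \hline
4 & Gaussian & $2m$ moments & $\sim \frac12\log(1 + \min\{d^2, m\})$ & \scriptsize Theorem~\ref{thm:rates} \\
5 & Laplace & $2m$ moments & $\sim \min\{\log(\sqrt2 d + e^{-\sqrt2 d}), \log\log m\}$ & \scriptsize Theorem~\ref{thm:rates} \\
6 & Uniform & $2m$ moments & $\Theta(\min\{m^2d^2, \log(1+d), \log m\})$ & \scriptsize Theorem~\ref{thm:rates} \\
7 & Lognormal & all moments & $< 1$ & \scriptsize Remark~\ref{rem:lognormal} \\
8 & See \S\ref{sec:lower} & all moments & $\Theta(\min\{d^2, 1/\kappa\})$ & \scriptsize Theorem~\ref{thm:example} \\ \hline
\end{tabular}
\caption{The optimal coefficient of $\log n$ in the regret is $\sum_{i:\Delta_i>0} \Delta_i / K(\Delta_i/\sigma_i)$. Location and scale are always unknown.
The symbol $\sim$ means that the ratio tends to one as $m \to \infty$, uniformly in $d$. Rows 1 and 7 are one-sided bounds.}\label{tab:rates}
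\end{table}

A natural way to close this gap without committing to a model is to constrain the skewness and the higher standardised moments.
We study the strongest assumption of this kind, so that the lower bounds apply to all the weaker ones.
Fix a distribution $\rho$ with mean zero, variance one, infinite support and finite moments of all orders, and let $Z \sim \rho$.

\begin{assumption}\label{ass}
For a known $m \in \set{2,3,\ldots,\infty}$ and every arm $i$, the moments of $(X - \mu_i)/\sigma_i$ with $X \sim \nu_i$ agree with the known moments of $Z$ up to order $2m$.
\end{assumption}

Let $\cH_m$ be the class of reward distributions that this allows, and $\cM_m$ its members with mean zero and variance one.
Let $\cH_\rho \subseteq \cH_\infty$ consist of the laws of $\mu + \sigma Z$ with $\mu \in \R$ and $\sigma > 0$. A \emph{$\rho$-bandit} is an element of $\cH_\rho^k$.
As usual, $\rho$ is \emph{determinate} if $\cM_\infty = \set{\rho}$.
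The first result is that (\ref{eq:lat}) cannot be improved in general, even with $m = \infty$.

\begin{theorem}\label{thm:example}
For each $\alpha \in (0,1)$ there are $c, \kappa_0 > 0$ with the following property. For every $\kappa \geq \kappa_0$ there is a symmetric $\rho$ with kurtosis
at most $\kappa$, and with $\E[\exp(\epsilon |Z|^\alpha)] < \infty$ for some $\epsilon > 0$, such that:
\begin{enumerate}
\item[(a)] On every $\rho$-bandit, every strategy that is consistent over $\cH_\infty$ has
\[
\liminf_{n\to\infty} \frac{\Reg_n}{\log n} \geq c \sum_{i:\Delta_i>0} \Delta_i\left(\kappa + \frac{\sigma_i^2}{\Delta_i^2}\right).
\]
\item[(b)] Some scale free strategy has $\Reg_n \leq 16 \sum_i \Delta_i$ for all $n$ on every $\rho$-bandit.
\end{enumerate}
\end{theorem}

No such example exists for $\alpha = 1$, because then $\rho$ is determinate and $\cH_\infty = \cH_\rho$.
To describe what happens for a general $\rho$, define for $d > 0$
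\begin{align*}
K_m(d) &= \inf\set{\KL(\rho, \nu) : \nu \in \cH_m \text{ has mean greater than } d}, \\
K_\rho(d) &= \inf\set{\KL(\rho, \nu) : \nu \in \cH_\rho \text{ has mean at least } d}.
\end{align*}
\cite{BK96} proved that consistency over $\cH$ forces $\liminf_n \E[T_i(n)]/\log n \geq 1/\KL(\nu_i,\nu)$ for every suboptimal $i$ and every $\nu \in \cH$ with
mean greater than $\mu^*$. By affine invariance, a strategy that is consistent over $\cH_m$ therefore has, on every $\rho$-bandit,
\begin{align}\label{eq:bk}
\liminf_{n\to\infty} \frac{\Reg_n}{\log n} \geq \sum_{i:\Delta_i>0} \frac{\Delta_i}{K_m(\Delta_i/\sigma_i)}\,.
\end{align}
For finite $m$ a scale free strategy attains this bound (Theorem~\ref{thm:upper}), so the problem is to evaluate $K_m$.
Let $p_0 = 1$, $p_1 = x$, $p_2, \ldots$ be the orthonormal polynomials of $\rho$, and put
\[
S_m(x) = \sum_{j=0}^m p_j(x)^2\,, \qquad \Gamma_m = \inf_{x \leq 0} S_m(x)\,, \qquad J_m = \sum_{j < 2m} \E[p_j'(Z)]^2\,.
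\]
The function $1/S_m$ is the Christoffel function of $\rho$, and $J_m$ is the polynomial approximation to the Fisher information \citep{Jar84}.

\begin{theorem}\label{thm:general}
The following hold.
\begin{enumerate}
\item[(a)] If $m < \infty$, then $K_m(d) \leq \log \Gamma_m$ for all $d$, and $K_m(d) \to \log \Gamma_m$ as $d \to \infty$.
\item[(b)] If $m < \infty$ and $\rho$ is symmetric, then $K_m(d)/d^2 \to J_m/2$ as $d \to 0$.
\item[(c)] If $\rho$ is indeterminate, then $K_\infty(d) \leq \log \Gamma_\infty < \infty$ for all $d$.
\item[(d)] If $\rho$ has no atoms, then $\lim_{m\to\infty} K_m(d) = K_\rho(d)$ for all $d$ if and only if $\rho$ is determinate.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:rates}
For Gaussian, Laplace and uniform noise respectively, $\Gamma_m \sim \sqrt{2m/\pi}$, $\Gamma_m = \Theta(\log m)$ and $\Gamma_m = \Theta(m)$.
For Gaussian and Laplace noise,
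\begin{align}\label{eq:sharp}
\lim_{m\to\infty}\, \sup_{d > 0} \left|\frac{K_m(d)}{\min\set{K_\rho(d), \log \Gamma_m}} - 1\right| = 0\,.
\end{align}
For uniform noise, $K_m(d)$ is within universal constant factors of $\min\set{m^2d^2, \log(1+d), \log m}$ for all $2 \leq m < \infty$ and $d > 0$.
\end{theorem}

So how much do moments buy? Each term of (\ref{eq:lat}) has an exact counterpart. For small gaps and symmetric noise, $\sigma_i^2/\Delta_i$ becomes $2\sigma_i^2/(J_m\Delta_i)$.
Extra moments then save nothing for Gaussian noise, at most a factor of two for Laplace noise, and a factor of order $m^2$ for uniform noise.
For large gaps, $\kappa\Delta_i$ becomes $\Delta_i/\log\Gamma_m$. The reason is that $2m$ moments leave room for an atom of mass about $1/\Gamma_m$ below the mean.
Everything seen so far from a poor arm might be a slightly blurred copy of that atom, in a distribution of far larger scale.
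Bringing the number of plays of such an arm down to $\log(n)/L$ takes $\Theta(e^{2L})$ moments for Gaussian noise and $\exp(\Theta(e^L))$ for Laplace noise.
For indeterminate noise and large $L$ it cannot be done.

The lower bound of \cite{Lat17} adds an outlier or tilts the distribution. Both operations alter the standardised moments, so neither is available here.
Later work on unknown scale has mainly weakened the assumptions \citep{ANKJ21,GM26,DN26}. In particular, \cite{DN26} show that a term of order $\Delta_i \log n$ is
needed under their one-sided tail condition, again by adding an atom.
\cite{AJK21}, \cite{PA26} and \cite{Ram26} study when the Burnetas--Katehakis bound is attained, with its value left implicit.
\cite{HT12} apply moment theory to strategies that store finitely many \emph{empirical} moments of rewards in $[0,1]$, which restricts the statistic rather than the model.
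That moments leave room for atoms is classical \citep{Akh65}, and has been used in statistics by \cite{LB00} and \cite{FG11}.

\paragraph{Contributions}
The main contributions are the example in Theorem~\ref{thm:example} and the evaluation of the optimal regret in Theorems~\ref{thm:general} and~\ref{thm:rates}
(\S\ref{sec:lower} and the appendices). Theorem~\ref{thm:any} extends the large-gap lower bound to constraints that are not polynomial.
The algorithm in \S\ref{sec:alg} follows a known template and serves to show that (\ref{eq:bk}) is exact.

\paragraph{Additional notation}
The law of $X$ is $\cL(X)$ and $\delta_x$ is the point mass at $x$. Positive constants $c$ and $C$ may change from line to line.
Relative entropy is jointly lower semicontinuous under weak convergence, and for $\phi \geq 0$ it satisfies the Donsker--Varadhan inequality
\begin{align}\label{eq:dv}
\KL(\eta,\eta') \geq \int \log \phi \, d\eta - \log \int \phi \, d\eta'\,.
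\end{align}
For finite $m$, let $\cP_m$ be the set of polynomials $P$ of degree at most $2m$ that are nonnegative on $\R$ and have $\E[P(Z)] = 1$.
This is a compact convex set of dimension $2m$. The next lemma collects classical facts \citep[Chapters 1 and 2]{Akh65}.

\begin{lemma}\label{lem:classical}
Let $m$ be finite.
\begin{enumerate}
\item[(a)] $S_m(x) = \max_{P \in \cP_m} P(x)$. Hence $\rho'(\set{x}) \leq 1/S_m(x)$ for $\rho' \in \cM_m$, which extends to $m = \infty$.
\item[(b)] If a linear functional on the polynomials of degree at most $2m$ is strictly positive on the nonzero nonnegative ones, then it is integration against a positive measure.
\item[(c)] (Chebyshev--Markov--Stieltjes) If $\rho' \in \cM_m$ and $I$ is a half-line with endpoint $x$, then $|\rho'(I) - \rho(I)| \leq 1/S_m(x)$.
\item[(d)] (M.~Riesz) If $\rho$ is indeterminate, then $S_\infty$ is finite and continuous, and $S_\infty(x) \leq Ce^{|x|}$.
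\item[(e)] If $\E[e^{\epsilon|Z|}] < \infty$ for some $\epsilon > 0$, then $\rho$ is determinate and polynomials are dense in $L^2(\rho)$.
\end{enumerate}
\end{lemma}

\section{Algorithm and upper bound}\label{sec:alg}

In this section $m$ is finite. The algorithm has to handle all of $\cH_m$, so let $Y$ have an arbitrary law in $\cM_m$ and define $K_m$ with
$\KL(\cL(Y),\nu)$ in place of $\KL(\rho,\nu)$. In later sections $Y = Z$.

\paragraph{Polynomial tests}
For $a \in \R$, $b \geq 0$ and $d > 0$ let
\[
G_m(a,b) = \sup_{P \in \cP_m} \E[\log P(a + bY)]\,, \qquad \cC_d = \set{(a,b) : b \geq 0,\ a \leq -db}.
\]
The following duality is of a known type \citep{AJK21,DS26}. We give a short proof.

\begin{lemma}\label{lem:dual}
$G_m(a,b) = \inf_{\rho' \in \cM_m} \KL(\cL(a+bY), \rho')$.
\end{lemma}

\begin{proof}
Let $\eta = \cL(a+bY)$. By (\ref{eq:dv}) the left side is at most the right side.
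Since $\log P \leq \log S_m \in L^1(\eta)$, Fatou's lemma and compactness give a maximiser $P^*$. Its value is at least zero, so $P^* > 0$ almost surely under $\eta$.
For $P \in \cP_m$ and $t \in (0,1)$, optimality gives $t^{-1}\int \log(1 - t + tP/P^*)\,d\eta \leq 0$. Monotone convergence as $t \downarrow 0$ and rescaling show that
\begin{align}\label{eq:foc}
\int \frac{P}{P^*}\, d\eta \leq \E[P(Z)] \qquad \text{for all } P \geq 0 \text{ of degree at most } 2m\,.
\end{align}
For $\epsilon \in (0,1)$, Lemma~\ref{lem:classical}(b) therefore represents $P \mapsto \E[P(Z)] - (1-\epsilon)\int (P/P^*)\,d\eta$ by a positive measure $\zeta$.
Then $\rho' = (1-\epsilon)\eta/P^* + \zeta$ belongs to $\cM_m$, and $\KL(\eta,\rho') \leq \int \log P^* d\eta - \log(1-\epsilon)$.
\end{proof}

\begin{lemma}\label{lem:cone}
The function $G_m$ is continuous, has compact sublevel sets and vanishes only at $(0,1)$. Moreover $K_m(d) = \min_{\cC_d} G_m$, which is positive and continuous in $d$.
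\end{lemma}

\begin{proof}
Replacing $P$ by $(1-\epsilon)P + \epsilon$ in the definition of $G_m$ changes its value by at most $-\log(1-\epsilon)$.
The modified function is continuous by dominated convergence and compactness of $\cP_m$. Hence $G_m$ is continuous, and the supremum may be restricted to $P$ with $\inf P > 0$.

Let $Y_1, Y_2$ be independent copies of $Y$. For such a $P$ and a set $V$ of pairs $(a,b)$, put
\[
\xi(P,V) = \inf_{(a,b) \in V} \log\big(P(a+bY_1)P(a+bY_2)\big)\,,
\]
which is bounded below. Take $P_0 = (1+x^2)/2$ and $V_R = \set{(a,b) : b \geq 0,\ |a| + b > R}$. As $R \to \infty$, the variable $\xi(P_0,V_R)$ increases to infinity on the event
$Y_1 \neq Y_2$, which has positive probability. Thus
\begin{align}\label{eq:coercive}
2 \inf_{V_R} G_m \geq \E[\xi(P_0,V_R)] \to \infty\,,
\end{align}
and the sublevel sets are compact.

If $G_m(a,b) = 0$, then (\ref{eq:foc}) holds with $P^* = 1$. Adding constants extends it to polynomials of degree at most $2m$ that are bounded below.
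Apply it to $\epsilon x^4 \pm x$ and $\epsilon x^4 \pm x^2$ and let $\epsilon \to 0$. This gives $a = 0$ and $b = 1$.

Standardising a distribution in $\cH_m$ with mean $\theta$ and variance $s^2$ maps $Y$ to $a + bY$, where $(a,b) = (-\theta/s, 1/s)$.
The condition $\theta > d$ says that $(a,b)$ lies in the interior of $\cC_d$. Lemma~\ref{lem:dual} and continuity now give the formula for $K_m(d)$, which is positive
because $(0,1) \notin \cC_d$. Right continuity of $K_m$ is immediate from its definition. Left continuity follows from $\bigcap_{d' < d} \cC_{d'} = \cC_d$ and compactness of the sublevel sets.
\end{proof}

In particular, for finite $m$ the infimum defining $K_m(d)$ may include distributions with mean exactly $d$. When $Y = Z$ this gives $K_m \leq K_\rho$.

\paragraph{Upper confidence bounds}
The index is a KL-UCB index in the dual form of \cite{AJK21}, with the scale optimised out.
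Let $X_1, X_2, \ldots$ be independent copies of $\mu + \sigma Y$. For $t \geq 0$ and $\gamma \in (0,1)$ define
\begin{align*}
W_t(\theta,s) &= \max_{P \in \cP_m} \prod_{u=1}^t P\left(\frac{X_u - \theta}{s}\right), \\
\tilde\mu_t(\gamma) &= \sup\set{\theta : W_t(\theta,s) \leq e(t+1)^{2m}/\gamma \text{ for some } s > 0} \in [-\infty,\infty]\,.
\end{align*}

\begin{lemma}\label{lem:optimism}
$\Prob{\tilde\mu_t(\gamma) < \mu \text{ for some } t \geq 0} \leq \gamma$.
\end{lemma}

\begin{proof}
We use the volume argument of \cite{BK99}. Let $M_t$ be the average of $\prod_{u \leq t} P((X_u-\mu)/\sigma)$ over the uniform distribution on $\cP_m$.
This is a nonnegative martingale with mean one. If $P^*$ attains $W_t(\mu,\sigma)$, then the set $(tP^* + \cP_m)/(t+1)$ has probability $(t+1)^{-2m}$, and on it the product is at least $W_t(\mu,\sigma)/e$.
So $W_t(\mu,\sigma) \leq e(t+1)^{2m}M_t$, and Ville's inequality applies.
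\end{proof}

\begin{lemma}\label{lem:conc}
For $d > 0$, as $\gamma \to 0$,
\[
\sum_{t=0}^\infty \Prob{\tilde\mu_t(\gamma) \geq \mu + d\sigma} \leq (1+o(1))\frac{\log(1/\gamma)}{K_m(d)}\,.
\]
\end{lemma}

\begin{proof}
We use the covering argument of \cite{Wal49}. Fix $0 < L < K_m(d)$ and choose $d' \in (0,d)$ with $K_m(d') > L$.
By monotone convergence, each point of $\cC_{d'}$ has a neighbourhood $V$ and a $P \in \cP_m$ with $\inf P > 0$ such that $\E[\xi(P,V)] > 2L$.
By (\ref{eq:coercive}) the same holds for $(P_0,V_R)$ when $R$ is large. Hence finitely many of these sets cover $\cC_{d'}$.

Group the samples into pairs. Each $\xi(P,V)$ is bounded below, so Chernoff's bound applies to the lower tail of its sum over the pairs. An unpaired last sample costs at most a constant.
Consequently, except with probability $Ce^{-ct}$,
\[
\log W_t(\theta,s) \geq Lt \qquad \text{for all } \theta \geq \mu + d'\sigma \text{ and } s > 0\,.
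\]
On this event, $\tilde\mu_t(\gamma) \geq \mu + d\sigma$ implies $Lt \leq 1 + 2m\log(t+1) + \log(1/\gamma)$.
Only $(1+o(1))\log(1/\gamma)/L$ values of $t$ satisfy this inequality. Finally let $L \uparrow K_m(d)$.
\end{proof}

\paragraph{Algorithm}
In round $t$, compute the index of each arm from its own rewards at level $\gamma_t = 1/(t\log^2(t+2))$. Play the first arm whose index is largest.
The index commutes with increasing affine maps, so the strategy is scale free.

\begin{theorem}\label{thm:upper}
For finite $m$ this strategy is consistent over $\cH_m$. On every $\rho$-bandit, $\Reg_n/\log n$ converges to the right side of (\ref{eq:bk}).
\end{theorem}

\begin{proof}
Fix a bandit in $\cH_m^k$, an optimal arm and a suboptimal arm $i$. If $A_t = i$, then either the index of the optimal arm is below $\mu^*$ or that of arm $i$ is at least $\mu^*$.
By Lemma~\ref{lem:optimism}, the first case occurs at most $\sum_t \gamma_t < \infty$ times in expectation.
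The index grows as $\gamma$ decreases, so Lemma~\ref{lem:conc} with $\gamma = \gamma_n$ bounds the second.
Thus $\E[T_i(n)] \leq (1+o(1))\log(n)/K_m(\Delta_i/\sigma_i)$, where $Y$ is the standardised reward of arm $i$.
This proves consistency, and (\ref{eq:bk}) supplies the matching lower bound.
\end{proof}

\section{Lower bounds}\label{sec:lower}

By (\ref{eq:bk}), a lower bound on the regret follows from an upper bound on $K_m$. The first lemma passes from finitely many moments to all of them.

\begin{lemma}\label{lem:limit}
If $G_m(a,b) \leq L$ for all finite $m$, then $\KL(\cL(a+bZ),\rho') \leq L$ for some $\rho' \in \cM_\infty$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dual}, there are $\rho_m \in \cM_m$ with $\KL(\cL(a+bZ),\rho_m) \leq L + 1/m$.
Each moment of $\rho_m$ is eventually constant. So a subsequence converges weakly, and by uniform integrability its limit lies in $\cM_\infty$. Now use lower semicontinuity.
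\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Part (b) is proved in Appendix~\ref{app:small}.

(a) By Lemma~\ref{lem:classical}(a), $G_m(a,0) = \log S_m(a)$. As $d \to \infty$, the closed sets $\cC_d$ decrease to $\set{(a,0) : a \leq 0}$.
Since $G_m$ has compact sublevel sets, $\min_{\cC_d} G_m$ increases to $\log\Gamma_m$.

(c) Let $a < 0$ and $0 < b < |a|/d$. Every $P \in \cP_m$ satisfies $P \leq S_\infty$, so $G_m(a,b) \leq \E[\log S_\infty(a+bZ)]$ for all finite $m$.
Take $\rho'$ from Lemma~\ref{lem:limit}. Its image under $x \mapsto (x-a)/b$ lies in $\cH_\infty$ and has mean $|a|/b > d$. Therefore
\[
K_\infty(d) \leq \E[\log S_\infty(a+bZ)]\,.
\]
By Lemma~\ref{lem:classical}(d) and dominated convergence, the right side tends to $\log S_\infty(a)$ as $b \to 0$. Continuity of $S_\infty$ covers $a = 0$.

(d) The sequence $K_m(d)$ increases to some $L \leq K_\rho(d)$. Suppose that $\rho$ is determinate. We may assume $L < \infty$.
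The sets $\cC_d \cap \set{G_m \leq L}$ are nonempty, compact and decreasing in $m$, so they share a point $(a,b)$.
Lemma~\ref{lem:limit} gives $\KL(\cL(a+bZ),\rho) \leq L$. Since $\rho$ has no atoms, $b > 0$, and hence $K_\rho(d) \leq L$.

If $\rho$ is indeterminate, then $K_m \leq K_\infty \leq \log\Gamma_\infty$, so it suffices to show that $K_\rho$ is unbounded.
Otherwise there are $(a_j,b_j) \in \cC_j$ for $j = 1,2,\ldots$ with $\KL(\cL(a_j+b_jZ),\rho) \leq C$. Then $G_2(a_j,b_j) \leq C$, so a subsequence converges to a point $(a,0)$.
Lower semicontinuity gives $\KL(\delta_a,\rho) \leq C$, which is impossible when $\rho$ has no atoms.
\end{proof}

\begin{remark}\label{rem:lognormal}
The law of $e^N$, with $N$ standard Gaussian, has the same moments as the distribution with mass proportional to $e^{-j^2/2}$ at $e^j$ for each integer $j$ \citep{Lei81}.
The latter has an atom at $1$, which is below the mean, of mass $1/\sum_j e^{-j^2/2} > 1/e$. By Lemma~\ref{lem:classical}(a), $\Gamma_\infty < e$.
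So with this noise, and all standardised moments known, every suboptimal arm must eventually be played more than $\log n$ times in expectation, however large its gap.
\end{remark}

\begin{remark}\label{rem:kappa}
If $\rho$ is symmetric, then $p_2$ is a multiple of $x^2 - 1$, so $\Gamma_2 \leq S_2(-1) = 2$.
Hence $\liminf_n \E[T_i(n)]/\log n \geq 1/\log 2$ at every gap, even when the kurtosis is known exactly.
The kurtosis of such a $\rho$ can be arbitrarily close to one. Letting $\Delta_i/\sigma_i \to \infty$ shows that (\ref{eq:lat}) cannot hold with $\kappa - 1$ in place of $\kappa$ and a universal $C$.
\end{remark}

\paragraph{The example}
The noise in Theorem~\ref{thm:example} has two nearby atoms and a rare continuous component. The atoms reveal the mean to a learner who knows the shape.
A learner who knows only the moments cannot rely on them, because a small change to the continuous component cancels the effect of moving them on every moment at once.
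Let $h$ be the probability density proportional to $e^{-\psi}$, where $\psi(x) = (1+x^2)^{\alpha/2}$. In this construction, constants depend only on $\alpha$.
The next lemma is a quantitative form of the classical argument behind Krein's condition for indeterminacy (see \citealp{Koo88}).

\begin{lemma}\label{lem:krein}
There is an $A \geq 1$ such that for all $x,y \in [-1,1]$ some measurable function $g_{x,y}$ satisfies $|g_{x,y}| \leq A|x-y|$ and
$\int Q\, g_{x,y}\, h = Q(x) - Q(y)$ for every real polynomial $Q$.
\end{lemma}

\begin{proof}
Let $Q \neq 0$ and $\|Q\| = \int |Q|h$. For non-real $z$ with $|z| = 3$, let $\omega_z(t) = |\operatorname{Im} z|/(\pi|t-z|^2)$ be the Poisson kernel.
It is a Cauchy density whose location and scale are bounded by $3$. Since $\alpha < 1$, it follows that $\int \omega_z \log(1/h) \leq C$.
The Poisson inequality for polynomials and Jensen's inequality give
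\[
\log|Q(z)| \leq \int \omega_z \log|Q| \leq C + \log\int \omega_z |Q| h \leq C + \log\frac{\|Q\|}{\pi|\operatorname{Im} z|}\,.
\]
On the circle $|z| = 3$ we have $|9 - z^2| = 6|\operatorname{Im} z|$. So $|(9-z^2)Q(z)| \leq C\|Q\|$ on the circle, and inside it by the maximum principle.
Hence $|Q(z)| \leq C\|Q\|$ for $|z| \leq 2$, and Cauchy's estimate gives $|Q'| \leq A\|Q\|$ on $[-1,1]$.
The functional $Q \mapsto Q(x) - Q(y)$ thus has norm at most $A|x-y|$ on a subspace of $L^1(h)$.
Extend it by the Hahn--Banach theorem and represent the extension by an element of $L^\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $h_2$ and $h_4$ be the second and fourth moments of $h$. Put $B = (1+h_4)/h_2^2$ and $\kappa_0 = 2B$, and let $\lambda = B/\kappa \leq 1/2$ and $u = \lambda/(2A) \leq 1/4$. Let
\[
X \sim \frac{1-\lambda}{2}(\delta_{-u} + \delta_u) + \lambda h\,.
\]
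The variance $v$ of $X$ lies in $[\lambda h_2, \lambda(1+h_2)]$ and its fourth moment is at most $\lambda(1+h_4)$. So its kurtosis is at most $B/\lambda = \kappa$.
We take $\rho = \cL(X/\sqrt v)$, which is symmetric and has the required tails.

For (b), play each arm in turn until it has returned two distinct values twice each. Almost surely these values are its two atoms, and their midpoint is its mean.
Afterwards play an arm with the largest midpoint. Each atom has probability at least $1/4$, so the first phase takes at most $16$ plays per arm in expectation.

For (a), first merge the atoms. The measure
\[
(1-\lambda)\delta_0 + \Big(\lambda + \frac{1-\lambda}{2}(g_{u,0} + g_{-u,0})\Big)h
\]
is positive because $Au = \lambda/2$. By Lemma~\ref{lem:krein} it has the same moments as $X$, including total mass.
So $\rho$ is indeterminate and $S_\infty(0) \leq 1/(1-\lambda)$. By Theorem~\ref{thm:general}(c),
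\begin{align}\label{eq:large}
K_\infty(d) \leq -\log(1-\lambda) \leq 2\lambda \qquad \text{for all } d > 0\,.
\end{align}

Next move both atoms to the left by $\tau \in (0,u]$. Let
\[
g = \frac{1-\lambda}{2\lambda}(g_{u,u-\tau} + g_{-u,-u-\tau})\,, \qquad
\eta = \frac{1-\lambda}{2}(\delta_{-u-\tau} + \delta_{u-\tau}) + \lambda(1+g)h\,.
\]
Then $|g| \leq A\tau/\lambda \leq 1/2$ and $\int gh = 0$, and $\eta$ is a distribution with the same moments as $X$.
Write $\tilde h(x) = h(x+\tau)$. Since $|\psi''| \leq 1$ and $\int \psi' h = 0$, Taylor's theorem gives $\KL(\tilde h,h) \leq \tau^2/2$.
By Pinsker's inequality, $\int|\tilde h - h| \leq \tau$. The atoms of $\cL(X-\tau)$ and $\eta$ coincide and $-\log(1+g) \leq -g + g^2$, so
\begin{align*}
\KL(\cL(X-\tau),\eta)
&\leq \lambda\Big(\KL(\tilde h,h) - \int g(\tilde h - h) + \int g^2\tilde h\Big) \\
&\leq \lambda\Big(\frac{\tau^2}{2} + \frac{A\tau^2}{\lambda} + \frac{A^2\tau^2}{\lambda^2}\Big) \leq \frac{3A^2\tau^2}{\lambda}\,.
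\end{align*}
The image of $\eta$ under $x \mapsto (x+\tau)/\sqrt v$ lies in $\cH_\infty$ and has mean $\tau/\sqrt v$.
If $d^2 \leq \lambda/(16A^2(1+h_2))$, then $\tau = 2d\sqrt v$ is at most $u$, and we obtain $K_\infty(d) \leq 12A^2(1+h_2)d^2$.
For larger $d$, (\ref{eq:large}) already gives $K_\infty(d) \leq Cd^2$. Thus $K_\infty(d) \leq C\min\set{d^2,1/\kappa}$ for all $d$, and (\ref{eq:bk}) proves (a).
\end{proof}

\paragraph{Other constraints}
One might hope to do much better with other statistics, such as the mean absolute deviation. The next result shows that the gain from $r$ constraints at large gaps is at most logarithmic in $r$.
For Gaussian noise, ordinary moments come within a factor of $2 + o(1)$ of this limit.

\begin{theorem}\label{thm:any}
Let $\rho$ have support $\R$ and let $\phi : \R \to \R^r$ be continuous with at most polynomial growth. Let $\cH$ consist of the laws of $\mu + \sigma Y$, where $\mu \in \R$, $\sigma > 0$, and $Y$ has mean zero,
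variance one and $\E[\phi(Y)] = \E[\phi(Z)]$. Then on every $\rho$-bandit, a strategy that is consistent over $\cH$ has
\[
\liminf_{n\to\infty} \frac{\Reg_n}{\log n} \geq \frac{\sum_i \Delta_i}{\log\big((r+3)/\Prob{Z \leq 0}\big)}\,.
\]
\end{theorem}

\begin{proof}
Append the coordinates $x$ and $x^2$ to $\phi$, and let $D \subseteq \R^{r+2}$ be the convex hull of $\phi(\R)$.
The mean of a random vector lies in the convex hull of its range, so $y = \E[\phi(Z)] \in D$. It lies in the relative interior, because by continuity and full support an affine function
that is nonnegative on $D$ and zero at $y$ vanishes on $D$.

Apply Carath\'eodory's theorem to $\E[\phi(Z) \mid Z \leq 0]$. This gives $y = \lambda_0\phi(x) + (1-\lambda_0)y'$ with $x \leq 0$, $y' \in D$ and $\lambda_0 = \Prob{Z \leq 0}/(r+3)$.
For $0 < \lambda < \lambda_0$, the point $(y - \lambda\phi(x))/(1-\lambda)$ is a convex combination of $y$ and $y'$ with positive weight on $y$. So it too is in the relative interior.
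Fix $d > 0$ and let $Z_b = x + b(Z-2d)$. By dominated convergence, $(y - \lambda\E[\phi(Z_b)])/(1-\lambda) \in D$ for small $b > 0$.
Hence there is a finitely supported $\zeta$ such that $\lambda\cL(Z_b) + (1-\lambda)\zeta$ satisfies all the constraints.
Undoing the affine map gives $\nu \in \cH$ with mean $2d - x/b > d$ and $\nu \geq \lambda\rho$. Thus $\KL(\rho,\nu) \leq \log(1/\lambda)$.
Let $\lambda \uparrow \lambda_0$ and apply the bound of \cite{BK96}.
\end{proof}

\section{Summary}

Standardised moments can approach the value of a parametric model, but slowly, and for some noise they add nothing to a kurtosis bound beyond a constant factor. Three questions remain.

\paragraph{Finite horizons}
The limits in $m$ and $d$ are taken after the limit in $n$. The confidence level in \S\ref{sec:alg} pays $2m\log(t+1)$ for the size of $\cP_m$, while the gain at large gaps is only $\log\Gamma_m$.
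We do not know how many moments are worth using at a given horizon.

\paragraph{Remaining constants}
For uniform noise, Theorem~\ref{thm:rates} locates a transition at $d$ of order $m^{-2}$ but does not give its profile. The exact small-gap constant is proved only for symmetric noise.

\paragraph{Computation}
Evaluating $\log W_t(\theta,s)$ is a concave maximisation over nonnegative polynomials. The search over $(\theta,s)$ need not be convex, and we have not analysed its cost.

\appendix

\section{Proof of Theorem~\ref{thm:general}(b)}\label{app:small}

Let $q = \sum_{j \leq 2m} \E[p_j'(Z)]\,p_j$, so that $\E[q(Z)w(Z)] = \E[w'(Z)]$ for all polynomials $w$ of degree at most $2m$.
By symmetry only odd $j$ contribute. Thus $q$ is odd, has degree less than $2m$, and satisfies $\E[q'(Z)] = \E[q(Z)^2] = J_m$.

\paragraph{Upper bound on $K_m$}
Let $Tf = (\E[f(Z)Z^j])_{j=0}^{2m}$. Since $\rho$ has infinite support, $T$ maps the bounded functions onto $\R^{2m+1}$, and so has a linear right inverse with bounded functions as values.
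Fix $\epsilon > 0$. Truncating $q$ at a high level and correcting with this inverse gives a bounded $f$ with $Tf = Tq$ and $\E[f(Z)^2] \leq J_m + \epsilon$.
Now $\E[(Z+d)^j] = \E[Z^j] + d\,(Tq)_j + O(d^2)$. A second correction therefore gives $g = d \cdot f + O(d^2)$, in the supremum norm, such that $(1+g)\rho$ has the same moments as $Z + d$ up to order $2m$.
For small $d$ this is a member of $\cH_m$ with mean $d$. Since $\E[g(Z)] = 0$,
\[
K_m(d) \leq -\E[\log(1+g(Z))] \leq (J_m+\epsilon)d^2/2 + O(d^3)\,.
\]

\paragraph{Lower bound on $K_m$}
Take any sequence $d \to 0$. Let $(a,b)$ minimise $G_m$ over $\cC_d$ and put $r = |a| + |b-1| > 0$. Since $K_m(d) \to 0$, Lemma~\ref{lem:cone} shows that $r \to 0$.
Pass to a subsequence along which $(a,b-1)/r \to (u,v)$, where $|u| + |v| = 1$.

Let $w$ have degree $2m$, a positive leading coefficient and $\E[w(Z)] = 0$. It is bounded below, so $1 + rw \in \cP_m$ for small $r$.
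Also $\E[w(a+bZ)] = r\,\E[(u+vZ)w'(Z)] + o(r)$. Using $\log(1+y) \geq y - y^2/(2-2\epsilon)$ for $y \geq -\epsilon$ and letting $\epsilon \to 0$,
\[
\liminf \frac{K_m(d)}{r^2} \geq \E[(u+vZ)w'(Z)] - \frac12\E[w(Z)^2]\,.
\]
By continuity in $w$, this also holds for centred $w$ of degree less than $2m$. Let $\kappa = \E[Z^4] > 1$ and take $w = uq + 2v(x^2-1)/(\kappa-1)$.
The cross terms vanish by symmetry, and the right side equals $u^2J_m/2 + 2v^2/(\kappa-1)$.
Since $d \leq |a|/b$, we have $\limsup d/r \leq |u|$. Hence $\liminf K_m(d)/d^2$ is at least $J_m/2$ if $u \neq 0$, and is infinite if $u = 0$. \qed

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

All three distributions are symmetric, so $\Gamma_m = \min_{x \in \R} S_m(x)$. This quantity is unchanged by rescaling $\rho$.
The standard identities used below for Hermite, Legendre and Chebyshev polynomials can be found in \cite{Sze75}.

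\paragraph{The size of $\Gamma_m$}
Estimates of this kind are classical (for the Laplace weight see \citealp{FGR78}). We prove them because they are needed uniformly in $x$.
By Lemma~\ref{lem:classical}(a), if $\rho \leq C\rho'$, then the function $S_m$ of $\rho$ is at least $1/C$ times that of $\rho'$.
Let $\beta_i = \binom{2i}{i}4^{-i} \sim (\pi i)^{-1/2}$.

\emph{Gaussian.} Mehler's formula reads $\sum_j p_j(x)^2r^j = (1-r^2)^{-1/2}\exp(x^2r/(1+r))$.
Differentiate in $x$, divide by $1-r$ and compare coefficients. This gives $S_m'(x) = 2x\,(p_{m-1}(x)^2 + p_{m-3}(x)^2 + \cdots)$.
So $\Gamma_m = S_m(0) = \sum_{i \leq m/2}\beta_i \sim \sqrt{2m/\pi}$.

\emph{Uniform.} Here $p_{2i}(0)^2 = (4i+1)\beta_i^2$, so $S_m(0) \leq Cm$.
The uniform law on $[-1,1]$ is at most $\pi/2$ times the arcsine law. For the arcsine law, $S_m = 1 + 2\sum_{j=1}^m T_j^2$, where $T_j$ denotes the $j$th Chebyshev polynomial.
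Since $T_{2j} = 2T_j^2 - 1$, we have $T_j^2 + T_{2j}^2 \geq 7/16$ on $\R$. Summing over $1 \leq j \leq m/2$ gives $\Gamma_m \geq cm$.

\emph{Laplace.} After rescaling, the density is within constant factors of $1/(2\cosh(\pi x/2))$, so it suffices to treat the latter. Its moment generating function is $1/\cos$, from which one checks that
\[
\sum_j p_j(x)z^j = (1+z^2)^{-1/2}\exp(x\arctan z)\,, \qquad |z| < 1\,,
\]
defines its orthonormal polynomials: the product of two such series at $z$ and $z'$ has mean $1/(1-zz')$.
Hence $S_m(0) = \sum_{i \leq m/2}\beta_i^2 \leq C\log m$. For the other direction let $F(x,r) = \sum_j p_j(x)^2r^{2j}$.
By Parseval's identity and the symmetry $z \mapsto -z$, this is the average of $|1+z^2|^{-1}\cosh(2x\operatorname{Re}\arctan z)$ over $|z| = r$.
Since $|\operatorname{Re}\arctan z| \leq \pi/4$,
\[
F(0,r) \leq F(x,r) \leq e^{\pi|x|/2}F(0,r)\,.
\]
Take $r = 1 - m^{-1/2}$, so that $F(0,r) = \sum_i \beta_i^2r^{4i}$ and $F(0,r^2)$ are both $\Theta(\log m)$. For $|x| \leq \sqrt m$ and large $m$,
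\[
S_m(x) \geq F(x,r^2) - r^{2m}F(x,r) \geq F(0,r^2) - e^{-(2-\pi/2)\sqrt m}F(0,r) \geq c\log m\,.
\]
For $|x| > \sqrt m$ use $S_m(x) \geq 1 + x^2$.

\paragraph{Large gaps}
If $\rho$ has a symmetric unimodal density $f$, then
\begin{align}\label{eq:unimodal}
K_m(d) \geq \log\min\set{d,\Gamma_m} - 3\,.
\end{align}
To see this, fix $b > 0$, $a < -db$ and $\rho' \in \cM_m$, and let $\phi(x) = 1/(1+(x-a)^2/b^2)$.
Where $|x-a| \leq |a|/2$ we have $f(x) \leq 1/(2|x|) \leq 1/|a|$. Elsewhere $\phi \leq 1/(1+d^2/4) \leq 1/d$.
Therefore $\int\phi\,d\rho \leq \pi b/|a| + 1/d \leq (\pi+1)/d$.
The superlevel sets of $\phi$ are intervals, so Lemma~\ref{lem:classical}(c) gives $\int\phi\,d\rho' \leq (\pi+1)/d + 2/\Gamma_m$.
By Jensen's inequality, $\E[\log\phi(a+bZ)] \geq -\log 2$. Now (\ref{eq:dv}) gives (\ref{eq:unimodal}), because $2(\pi+3) < e^3$.

\paragraph{Gaussian and Laplace noise}
Optimising over the scale of the alternative gives
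\[
K_\rho(d) = \tfrac12\log(1+d^2) \qquad \text{and} \qquad K_\rho(d) = \log\big(\sqrt2d + e^{-\sqrt2d}\big)
\]
respectively. So $K_\rho(d) \leq 1 + \log d$ for $d \geq 1$, and $K_\rho(d) \sim Id^2/2$ as $d \to 0$, where $I = 1$ and $I = 2$ respectively.
Integration by parts shows that $\E[p_j'(Z)]$ is the $j$th coefficient of the function $x$, respectively $\sqrt2\sign(x)$, in the basis $(p_j)$.
By Lemma~\ref{lem:classical}(e) and Parseval's identity, $J_m \to I$.

The ratio in (\ref{eq:sharp}) is at most one, by Lemma~\ref{lem:cone} and Theorem~\ref{thm:general}(a). Fix $\epsilon > 0$.
By Theorem~\ref{thm:general}(b) and monotonicity in $m$, there is a $d_0 > 0$ such that the ratio exceeds $1-\epsilon$ for all $d \leq d_0$ and all large $m$.
For $d \geq 1$, (\ref{eq:unimodal}) shows that the numerator and denominator differ by at most $4$. Since $\Gamma_m \to \infty$, there is a $d_1$ such that the ratio exceeds $1-\epsilon$ for all $d \geq d_1$ and all large $m$.
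On $[d_0,d_1]$, $K_m \to K_\rho$ uniformly by Theorem~\ref{thm:general}(d) and Dini's theorem. This proves (\ref{eq:sharp}).

\paragraph{Uniform noise}
Measure rewards in units of $\sqrt3$. Then $Z$ becomes a uniform variable $U$ on $[-1,1]$ and the gap becomes $\tau = d/\sqrt3$. We define $G_m$ and $\cP_m$ using $U$.
The Legendre polynomials $L_j$ satisfy $\E[L_j(U)^2] = 1/(2j+1)$ and $\E[L_j'(U)^2] = L_j'(1) = j(j+1)/2$. On $[-1,1]$ they satisfy $|L_j| \leq 1$ and $|L_j'| \leq L_j'(1)$.
We also use the inequalities of Markov and Chebyshev: a polynomial of degree $j$ bounded by one on $[-1,1]$ has derivative bounded by $j^2$ there,
and is itself bounded by $e^{j\sqrt{2\epsilon}}$ on $[-1-\epsilon,1+\epsilon]$.

\emph{Upper bound on $K_m$.} We already have $K_m(d) \leq K_\rho(d) = \log(1+\tau)$ and $K_m(d) \leq \log\Gamma_m \leq C\log m$.
The first of these gives $K_m(d) \leq Cm^2d^2$ unless $\tau \leq c/m^2$, where $c$ is a small constant. In that case let
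\[
e_j = \E[L_j(U+\tau)] = \frac12\int_1^{1+\tau}L_j - \frac12\int_{-1}^{-1+\tau}L_j\,, \qquad g = \sum_{j=1}^{2m}(2j+1)e_jL_j\,.
\]
Then $|e_j| \leq C\tau$ for $1 \leq j \leq 2m$. So $|g| \leq Cm^2\tau \leq 1/2$ on $[-1,1]$, and $\E[g(U)^2] \leq Cm^2\tau^2$.
The density $(1+g)/2$ on $[-1,1]$ has the same moments as $U + \tau$ up to order $2m$. Hence $K_m(d) \leq -\E[\log(1+g(U))] \leq \E[g(U)^2] \leq Cm^2d^2$.

\emph{Lower bound on $K_m$.} For $d \geq 1$, combine (\ref{eq:unimodal}) with $K_m(d) \geq K_2(1) > 0$.
For $d \leq 1$ we must show that $K_m(d) \geq c\min\set{m^2d^2,d}$. Theorem~\ref{thm:general}(b) and Lemma~\ref{lem:cone} give $K_2(d) \geq cd^2$ in this range, which settles $m < 34$.

Let $m \geq 34$ and $(a,b) \in \cC_\tau$, and put $r = |a| + |b-1| \geq \tau b + |b-1| \geq \tau$. Let $c_1 = e^{-2\sqrt2}/96$.
If $r > c_1/34^2$, then $G_m(a,b) \geq G_2(a,b) \geq c$ by Lemma~\ref{lem:cone}, which is enough. Otherwise let $j \geq 34$ be the largest integer with $j \leq m$ and $j^2r \leq c_1$.
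Since $G_m(-a,b) = G_m(a,b)$, we may assume that $|a+b-1| = r$ and $|a-b+1| \leq r$. Define
\[
Q(x) = \frac{1+x}{2}\cdot\frac{L_j'(x)}{L_j'(1)}\,, \qquad
w = \begin{cases} Q^2 & \text{if } a+b > 1\,, \\ Q^2 - 2Q & \text{if } a+b < 1\,. \end{cases}
\]
Then $w$ has degree $2j$ and $w \geq -1$ on $\R$. Also $w(-1) = 0$ and $w(1) = \sign(a+b-1)$.
On $[-1,1]$ we have $|w| \leq 3|Q| \leq 3$. Hence $\E[w(U)^2] \leq 18/j^2$ and $|\E[w(U)]| \leq 1/8$.
By the Markov and Chebyshev inequalities, $|w'| \leq 12e^{2\sqrt2}j^2 \leq 1/(8r)$ on $[-1-r,1+r]$.
So within distance $r$ of $\pm1$, the centred polynomial $\bar w = w - \E[w(U)]$ differs from $w(\pm1)$ by at most $1/4$. Since $1/2 \leq b \leq 2$,
\begin{align*}
\E[\bar w(a+bU)] &= \frac1{2b}\left(\int_1^{a+b}\bar w - \int_{-1}^{a-b}\bar w\right) \geq \frac1{2b}\left(\frac{3r}4 - \frac r4\right) \geq \frac r8\,, \\
\E[\bar w(a+bU)^2] &\leq \frac{36}{j^2} + 4r \leq \frac{40}{j^2}\,.
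\end{align*}
Let $\theta = j^2r/640$. Then $\theta\bar w \geq -1/2$ on $\R$, so $1 + \theta\bar w \in \cP_m$. Using $\log(1+y) \geq y - y^2$ for $y \geq -1/2$,
\[
G_m(a,b) \geq \frac{\theta r}{8} - \frac{40\theta^2}{j^2} = \frac{j^2r^2}{10240} \geq c\min\set{m^2r^2,r} \geq c\min\set{m^2d^2,d}\,.
\]
Minimising over $\cC_\tau$ completes the proof. \qed

\end{document}
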